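\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,geometry,url,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\np}{$\mathcal{NP}$}
\newcommand{\lead}{$\mathcal L$}
\newcommand{\foll}{$\mathcal F$}
\newcommand{\tw}{\tilde w}
\newcommand{\eps}{\varepsilon}
\newcommand{\greedy}{\textsc{Greedy}}

\title[One Reduction for the Stackelberg Subset Sum Game]{On the Stackelberg Subset Sum Game with a Greedy Follower: One Reduction for Both Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the Stackelberg Subset Sum game a leader \lead{} revises the weights of its own items, either in the objective function or in the capacity constraint. A follower \foll{} then fills a knapsack by the greedy rule. Pferschy, Nicosia and Pacifici state that, unless $\mathcal P=\mathcal{NP}$, the leader's payoff cannot be approximated within a constant factor in either model. They use a separate reduction for each model.

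We prove both statements with one short reduction. All items of \foll{} have the same weight, so that the greedy rule just computes a remainder. The proof needs no description of optimal strategies, and it shows that even deciding whether \lead{} can earn a positive payoff is \np-hard. It also closes a gap in the argument for the constraint model given in the arXiv version of the original paper.

In addition, we derive both pseudopolynomial algorithms from one recursion. For $n$ items with integer weights and capacity $c$, the objective model is solved, up to an arbitrarily small additive loss, in the known time $O(nc^2)$. The constraint model is solved exactly in time $O(nc)$ instead of $O(n^{3/2}c)$.
\end{abstract}

\maketitle

\section{Introduction}

In a \emph{Stackelberg game} \cite{Sta} a \emph{leader} \lead{} commits to a decision, a \emph{follower} \foll{} reacts to it, and the reaction determines what the leader earns. Such games lead to bilevel programs, which are \np-hard even in the linear case, as shown by Jeroslow \cite{Jer}. When the follower's own problem is hard, it is reasonable to let \foll{} run a heuristic known to \lead. Briest \emph{et al.} \cite{BGHV} studied pricing games under this assumption.

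The Subset Sum Problem (SSP) asks for a heaviest set of items that fits into a knapsack of given capacity (see \cite{KPP}). A game in which two agents pack such items in turn is analyzed in \cite{DNPS,PW}. The game considered here is due to Pferschy, Nicosia and Pacifici \cite{PNP18}. In it, \lead{} revises the weights of some items of an SSP instance, in the objective or in the constraint, and \foll{} answers with the \greedy{} algorithm. Later papers treat knapsack items with separate profits and weights, where \lead{} controls the weights \cite{PNP19} or the profits \cite{PNPS}. For profit control against a follower who optimizes exactly, Gr\"une \emph{et al.} \cite{GHRW} proved $\Sigma_2^p$-completeness.

The main result of \cite{PNP18} is that neither model has a polynomial-time constant-factor approximation unless $\mathcal P=\mathcal{NP}$. The argument first describes the shape of optimal strategies and then gives two reductions from \textsc{Partition}.\footnote{All our comparisons of proofs refer to the arXiv version of \cite{PNP18}. Our Theorems~\ref{th:objDP}--\ref{th:conAPX} carry the same numbers as their counterparts there.} The reduction for the objective model is short and has a single follower item. The one for the constraint model uses powers of two and several auxiliary items to create a hole among the follower's subset sums. Its analysis lets \foll{} choose any subset, and it fails for \greedy{} (see Example~\ref{ex:gap}).

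In this paper one instance serves both models. The follower owns many items of a single weight $M$, so \greedy{} reduces the available capacity modulo $M$. The leader owns only one item lighter than $M$, and this item is so large that only the remainder $M-1$ leaves room for it. Producing that remainder amounts to solving \textsc{Partition}. The analysis applies directly to arbitrary real revised weights, and it excludes every finite approximation ratio.

Several ingredients come from earlier work. The idea of placing a solution of \textsc{Partition} ahead of the follower's items, to make room for one profitable item, is from \cite{PNP18}. So are the three-block structure and the table of weight pairs behind the algorithms. Adding a large constant to all numbers is a standard device. A recent use in a knapsack game, with weights $K+2^i$ and capacity $(r+1)K-1$, is in Pferschy and Scatamacchia \cite[Theorem~3]{PS}. Discarding dominated states is a textbook technique \cite{KPP}.

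Section~\ref{sec:def} defines the game and records two immediate properties. Sections~\ref{sec:obj} and~\ref{sec:con} treat the two models, each with an algorithm followed by the hardness result, and Section~\ref{sec:concl} concludes. The proof of the main result, Theorems~\ref{th:objAPX} and~\ref{th:conAPX}, can be read directly after Section~\ref{sec:def}.

\subsection{Problem Definition}\label{sec:def}

An instance consists of a positive integer capacity $c$ and $n$ items with positive integer weights $w_j$. The items are split into the set $L$ of \lead-items and the set $F$ of \foll-items. We write $w(X)=\sum_{j\in X}w_j$. The leader chooses a real number $\tw_j\ge 0$ for every $j\in L$. The follower then sees a \emph{profit} and a \emph{size} for each item. For an \foll-item both equal its weight. For $j\in L$ they depend on the model, as does the leader's \emph{margin} $g_j$.

\smallskip\noindent
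\emph{1. Objective-control}: the profit is $\tw_j$, the size is $w_j$, and $g_j=w_j-\tw_j$.

\smallskip\noindent
\emph{2. Constraint-control}: the profit is $w_j$, the size is $\tw_j$, and $g_j=\tw_j-w_j$.

\smallskip
The \emph{efficiency} of an item is its profit divided by its size ($+\infty$ for size $0$). \greedy{} scans all items by non-increasing efficiency and packs each one whose size is at most the residual capacity. As in \cite{PNP18}, ties go to the heavier item. Remaining ties are broken by index. If $A$ is the packed set, the leader receives the \emph{payoff}
\[
p=\sum_{j\in A\cap L}g_j ,
\]
which it wants to maximize. Leaving all weights unchanged gives $p=0$.

Call an \lead-item \emph{late} if its margin is positive. In both models the late items are exactly the items of efficiency below $1$, and the following properties hold.

\begin{itemize}
\item[(P1)] Late items are scanned after all other items. The size of a late item is at least its weight, and the size of any other item is at most its weight.
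\item[(P2)] If $p>0$, then $A$ contains a late item and $w(A)\le c$.
\end{itemize}
For the last inequality, note that the total size of $A$ is $w(A)$ in the first model and $w(A)+p$ in the second.

\section{Objective-control model}\label{sec:obj}

The algorithms rest on the observation of \cite{PNP18} that a solution may be arranged in three blocks: a set $S$ of \lead-items, then \foll-items, then a set $T$ of late items. For an integer $0\le W\le c$, let $\bar c(W)$ be the capacity left when \greedy{} is run on $F$ alone with capacity $c-W$. Call a pair $(S,T)$ of disjoint subsets of $L$ \emph{admissible} if
\[
w(S)\le c\qquad\text{and}\qquad 0<w(T)\le\bar c(w(S)).
\]

\begin{lemma}\label{lem:blocks}
In either model, suppose that $p>0$. Let $T$ be the set of late items in $A$, and let $S=(A\cap L)\setminus T$. Then $\bar c(w(S))-w(T)=c-w(A)$, and $(S,T)$ is admissible.
\end{lemma}

\begin{proof}
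By (P2) we have $w(A)\le c$ and $T\neq\emptyset$. Run \greedy{} on $F$ alone with capacity $c-w(S)$. We show by induction along the scan that it packs exactly $A\cap F$, which gives both claims. An item of $A\cap F$ fits because $w(A)\le c$. An item of $F\setminus A$ was rejected in the original run. At that moment the knapsack held the same \foll-items as now, together with items of $S$ of total size at most $w(S)$, by (P1). Hence the item is rejected again.
\end{proof}

In the Objective-control model the leader may have to pay a small amount to move an item forward. This loss, which is neglected in \cite{PNP18}, appears as $\eps$ below.

\begin{theorem}\label{th:objDP}
For Objective-control against \greedy, the supremum $V$ of the payoffs can be computed in time $O(nc^2)$, together with revised weights of payoff at least $V-\eps$ for any given $0<\eps<1$.
\end{theorem}

\begin{proof}
If there is no admissible pair, then $V=0$ by Lemma~\ref{lem:blocks}. Otherwise take an admissible pair $(S,T)$ with $w(T)$ maximum. Since $g_j\le w_j$, the lemma gives $V\le w(T)$. Put $\delta=\eps/c$, and set $\tw_j=(1+\delta)w_j$ on $S$, $\tw_j=\delta w_j$ on $T$, and $\tw_j=0$ on the rest of $L$. \greedy{} packs $S$, scans $F$, and packs $T$. Any further packed item has a positive margin. Thus $p\ge w(T)-\delta\,w(S\cup T)\ge w(T)-\eps$, and $V=w(T)$ because $\eps$ is arbitrary.

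To find the pair, write $L=\{1,\dots,\ell\}$ and compute
\begin{equation}\label{eq:dp}
P_0=\{(0,0)\},\qquad
P_j=\bigl(P_{j-1}+\{(0,0),(w_j,0),(0,w_j)\}\bigr)\cap[0,c]^2 ,
\end{equation}
where $+$ denotes the set of all sums. Then $P_\ell$ consists of the points $(w(S),w(T))\in[0,c]^2$ with $S,T\subseteq L$ disjoint, and predecessor pointers recover the sets. Each step takes time $O(c^2)$. Admissibility is read from a table of $\bar c$. This table takes time $O(nc)$: sort the \foll-items of weight at most $c$ by counting sort, and run \greedy{} $c+1$ times.
\end{proof}

We come to the reduction. It does not use Lemma~\ref{lem:blocks}.

\begin{theorem}\label{th:objAPX}
For Objective-control against \greedy, it is \np-hard to decide whether \lead{} can obtain a positive payoff, even if all \foll-items have the same weight. Hence no polynomial-time algorithm has a finite approximation ratio, constant or not, unless $\mathcal P=\mathcal{NP}$.
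\end{theorem}

\begin{proof}
The \np-complete problem \textsc{Partition} \cite{GJ} asks, for positive integers $a_1,\dots,a_m$ with sum $2b$, whether $a(S):=\sum_{j\in S}a_j$ equals $b$ for some $S\subseteq\{1,\dots,m\}$. After scaling, we may assume that $b$ and all $a_j$ are even integers. Put $M=2b$. Let $F$ consist of $m+2$ items of weight $M$, let $L=\{0,1,\dots,m\}$, and set
\begin{equation}\label{eq:inst}
w_0=M-2,\qquad w_j=M+a_j\quad(1\le j\le m),\qquad c=(m+1)M+b-1 .
\end{equation}

Suppose that $a(S)=b$. Choose margin $0$ on $S$ and margin $1$ on $L\setminus S$. The items of $S$ have efficiency $1$ and are heavier than the \foll-items, so they are packed first. They leave capacity $(m+1-|S|)M-1$, which the \foll-items reduce to $M-1$. Among the late items, item $0$ fits and no other does. Thus $p=1$.

Conversely, suppose that some revised weights give $p>0$. Since $w(F)>c$, some \foll-item is rejected, so the items packed before the late ones have total size above $c-M$. By (P1) and (P2), their total weight also exceeds $c-M$, and exactly one late item is packed, namely item $0$. Adding $w_0$ and using (P2), we get
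\[
c-2<w(A)\le c .
\]
All weights are even and $c$ is odd, so $w(A)=c-1$. For $S=A\cap\{1,\dots,m\}$ this gives $a(S)-2\equiv b-2\pmod{2b}$. As $0\le a(S)\le 2b$, we conclude that $a(S)=b$.

An algorithm with a finite ratio therefore returns weights of positive payoff exactly on the YES-instances, and one run of \greedy{} evaluates that payoff.
\end{proof}

\section{Constraint-control model}\label{sec:con}

Here the leader gains by inflating the items of $T$ until they fill the residual capacity, so $T$ should be as light as possible. Most of the states in \eqref{eq:dp} can therefore be dropped. A single pass over the items replaces the $\sqrt{|L|}$ phases of the $O(n^{3/2}c)$ algorithm in \cite{PNP18}.

\begin{theorem}\label{th:conDP}
For Constraint-control against \greedy, optimal revised weights exist and can be computed in time $O(nc)$.
\end{theorem}

\begin{proof}
Define the \emph{value} of an admissible pair as $v=\bar c(w(S))-w(T)$. Any positive payoff satisfies $p\le c-w(A)$, so by Lemma~\ref{lem:blocks} it is at most the value of some admissible pair.

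Conversely, let $(S,T)$ be admissible with value $v>0$. Put $\delta=1/(2c)$ and $d=\delta\,w(S)<1$. Set
\[
\tw_j=(1-\delta)w_j\ \text{ on } S,\qquad
\tw_j=\frac{\bar c(w(S))+d}{w(T)}\,w_j\ \text{ on } T,
\]
and give the other \lead-items size $c+1$, so that they never fit. \greedy{} packs $S$ first and is left with capacity $c-w(S)+d$. As the weights are integers, the surplus $d$ changes no decision on an \foll-item. The items of $T$ are late because $v>0$, and they fill the remaining capacity exactly. The payoff is $(v+d)-d=v$. It thus suffices to find an admissible pair of maximum value, and to leave the weights unchanged if no pair has positive value.

We use recursion \eqref{eq:dp}. Consider states $(W_1,W_2)$ and $(W_1,W_2')$ in $P_j$ with $0<W_2<W_2'$. Any assignment of the remaining items that extends the second state to an admissible pair also extends the first, and with a larger value. So after each step we keep, for every $W_1$, only the state $(W_1,0)$ and the state with the least positive $W_2$, when they exist. At most $2(c+1)$ states remain. With an array indexed by $W_1$, each step takes time $O(c)$. The table of $\bar c$ takes time $O(nc)$ as before.
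\end{proof}

Hardness requires no new construction.

\begin{theorem}\label{th:conAPX}
For Constraint-control against \greedy, it is \np-hard to decide whether \lead{} can obtain a positive payoff, even if all \foll-items have the same weight. Hence no polynomial-time algorithm has a finite approximation ratio, constant or not, unless $\mathcal P=\mathcal{NP}$.
\end{theorem}

\begin{proof}
Take instance \eqref{eq:inst}. If $a(S)=b$, choose the same margins as in the proof of Theorem~\ref{th:objAPX}. The items of $S$ keep their sizes, so capacity $M-1$ again remains for the late items. Item $0$ now has size $M-1$ and is still the only one that fits, giving $p=1$. The rest of that proof uses the model only through (P1) and (P2), and so applies word for word.
\end{proof}

The tie-breaking rule is only a convenience in Theorems~\ref{th:objAPX} and~\ref{th:conAPX}. The converse direction never uses it. In the forward direction, margin $-1/(2m)$ on $S$ puts these items first under any rule, frees at most half a unit of capacity, and gives $p\ge 1/2$.

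With identical \foll-items, \greedy{} fills any capacity as well as the best subset of $F$ would. The next example shows that the earlier construction lacks this property.

\begin{example}\label{ex:gap}
Consider the NO-instance $(a_1,a_2)=(2,4)$ of \textsc{Partition}. The proof of \cite[Theorem~5]{PNP18} builds \lead-items of weights $4,8,10,\eps$ and \foll-items of weights $18,8,4,3,2$, with $c=35$. Let \lead{} place its item of weight $4$ first. The remaining capacity $31=18+8+3+2$ is a subset sum of $F$, but \greedy{} packs $18,8,4$ and leaves one unit free. By inflating its item of weight $\eps$, the leader earns $1-\eps$, which is the payoff meant to signal a YES-instance.

Our reduction, after doubling the numbers, has $M=12$, \lead-items of weights $10,16,20$, and $c=41$. Placing weight $0$, $16$, $20$ or $36$ first leaves the remainder $5$, $1$, $9$ or $5$. None of these accommodates the item of weight $10$.
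\end{example}

\section{Conclusions}\label{sec:concl}

Against \greedy, the two models are inapproximable for the same reason: identical \foll-items compute a remainder, and the leader is paid only if it can produce one prescribed remainder. The two algorithms also share one recursion, which takes time $O(nc)$ for Constraint-control once dominated states are removed.

Our reduction uses $m+2$ follower items. For Objective-control, a single follower item already excludes constant ratios \cite[proof of Theorem~3]{PNP18}. We have not addressed how well Constraint-control can be approximated when the number of follower items is fixed.

\end{document}
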